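\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\tk}{t_{k,n}}
\newcommand{\dk}{\delta_{k,n}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Converse Theorems and Lower Bounds for Spacings]{Converse Theorems and Lower Bounds for Spacings Around an Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{k:n}$ be a central or upper intermediate order statistic from a continuous distribution $F$, and let $m=n-k$. We study bounds on the Kolmogorov distance between an adjacent spacing and the nearest exponential law that hold along every rank sequence with $k/n\to p$ and $m\to\infty$. For $1/2<\beta\le1$, this distance is $O(m^{-\beta})$ if and only if the hazard rate exists near the level $p$ and its logarithm is a H\"older function of order $\beta$ of the cumulative hazard. For $0<\beta\le1/2$ the equivalence holds when the quantile function is locally absolutely continuous, and can fail otherwise. No rate faster than $1/m$ is possible unless $F$ is exactly exponential or reflected exponential near the level $p$, and then the error is exponentially small. Finally, for every continuous $F$, the total variation dependence coefficients of $X_{k:n}$ with its left and right spacings add up to at least $(e^{-1}\sqrt{2/\pi}+o(1))/\sqrt{pm}$. The uniform distribution attains this constant.
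\end{abstract}
\maketitle

\section{Introduction}
Suppose $n$ independent observations from a continuous cdf $F$ are arranged as $X_{1:n}\le\cdots\le X_{n:n}$, and put $m=n-k$. We let $k/n\to p$ and $m\to\infty$, and treat two situations together: (i) the central case $0<p<1$; (ii) the upper intermediate case $p=1$. Nagaraja, Bharath and Zhang (2015) proved that any fixed number of spacings next to $X_{k:n}$ become, after scaling, i.i.d.\ exponential random variables (rvs) that are independent of $X_{k:n}$. It is enough for this that $F$ have a positive continuous density at its $p$th quantile in case (i), and satisfy a von Mises condition in case (ii). We ask how accurate these approximations can be, and obtain three answers.

First, the accuracy of the exponential approximation determines the smoothness of $F$. For instance, if $p<1$ and $1/2<\beta\le1$, the error for one optimally scaled spacing is $O(n^{-\beta})$ along every sequence with $k/n\to p$ precisely when $F$ has a positive density, H\"older of order $\beta$, near its $p$th quantile. The existence of the density is part of the conclusion, and the restriction $\beta>1/2$ is sharp. Second, among bounds valid along all these sequences, $1/m$ is the best order, with two explicit families of exceptions. Third, no continuous parent makes $X_{k:n}$ independent of both of its adjacent spacings to within $o(m^{-1/2})$ in total variation. Here we find the best constant.

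Exponential and gamma limits for central spacings go back to Siddiqui (1960) and Pyke (1965). For the uniform parent, Reiss (1989, Problem P.5.19) bounds the total variation error for $r$ spacings by a multiple of $r/n$. These results, like those of Nagaraja et al.\ (2015), start from a regular $F$. The closest results we know in the opposite direction concern extremes. Falk and Marohn (1993) showed that the rate of convergence of extremes and the rate in the von Mises condition determine each other. Rootz\'en (1984) showed that maxima converge faster than exponentially only when the parent is an extreme value distribution.

Spacings present a different difficulty. The law of a spacing mixes the behavior of $F$ over about $\sqrt m$ stretches, each as long as a typical spacing, and irregularities of $F$ cancel to first order in this mixture. Our main tool is a finite-sample identity, valid for every continuous $F$, which shows that they cannot cancel to second order, apart from a term of size $1/m$.

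Section 2 collects facts on exponential order statistics and defines the rates under study. The identity is derived in Section 3. Section 4 matches rates with smoothness, and Section 5 finds the best possible rate. The dependence between $X_{k:n}$ and its spacings is the subject of Section 6. Examples and final comments are in Section 7.

We write $F^{-1}$ for the left-continuous quantile function, $x_p=F^{-1}(p)$, $\bar F=1-F$, and $f$ for the pdf where one exists. The rvs $Z,Z_1,Z_2,\ldots$ are standard exponential, and $N_0$ is standard normal with pdf $\phi$. The total variation distance $d_{TV}$ is the largest difference between the probabilities of a Borel set. The letters $c,C$ stand for positive constants that do not depend on $k$ or $n$ and may change from line to line.

\section{Preliminaries}
\subsection{Exponential Order Statistics}
Define
\[
R(t)=F^{-1}(1-e^{-t}),\qquad t>0.
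\]
As $F$ is continuous, $R$ is strictly increasing. It may have jumps. We take $X_{i:n}=R(T_i)$, where $T_1<\cdots<T_n$ are standard exponential order statistics, and write $T=T_k$. By the representation of R\'enyi (1953), the rvs $(n-i+1)(T_i-T_{i-1})$, with $T_0=0$, are i.i.d.\ standard exponential. Hence
\begin{equation}\label{renyi}
T\stackrel{d}{=}\sum_{i=m+1}^n\frac{Z_i}{i},\qquad D:=X_{k+1:n}-X_{k:n}=R(T+Z/m)-R(T),
\end{equation}
where the $Z_i$ are independent and $Z$ is independent of $T$. Put
\[
p_n=k/n,\qquad \tk=\log(n/m),\qquad N=(T-\tk)\sqrt{m/p_n}.
\]
We need the following standard facts in a uniform form.

\begin{lemma}\label{basic}
Fix $p_0>0$. The following hold as $m\to\infty$, uniformly over $p_n\ge p_0$.
\begin{itemize}
\item[(a)] Each moment of $N$ is bounded. For each $w>0$ there is $c>0$ such that $P(|T-\tk|>w)=O(e^{-cm})$.
\item[(b)] The pdf of $N$ converges to $\phi$, locally uniformly and in $L^1$.
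\item[(c)] The pdf of $T$ is at most $C\sqrt m$, and $d_{TV}(T+y,T)\le Cy\sqrt m$ for $y>0$.
\end{itemize}
\end{lemma}
\begin{proof}
From (\ref{renyi}), $ET=\tk+O(1/m)$ and $Ee^{\theta(T-ET)}\le e^{\theta^2/m}$ for $|\theta|\le m/2$. This gives (a). Up to a constant, the logarithm of the pdf of $T$ is $(k-1)\log(1-e^{-t})-(m+1)t$. Its first two derivatives at $\tk$ are $-1/p_n$ and $-(1-1/k)m/p_n$, and its third derivative is $O(m)$ nearby. Taylor's formula and the tightness of $N$ give (b). The pdf is unimodal with mode $\tk+O(1/m)$, so by (b) its maximum is $O(\sqrt m)$. The $L^1$ norm of its derivative is twice this maximum, which gives (c).
\end{proof}

\subsection{Rates and H\"older Conditions}
Fix $p\in(0,1]$. A \emph{rank sequence of level $p$} is a sequence $k=k_n$ with $k/n\to p$ and $m\to\infty$. Set $t_p=-\log(1-p)$. A \emph{neighborhood} of $t_p$ is an open interval with positive left endpoint that contains $t_p$ if $p<1$, and is unbounded if $p=1$.

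The error of the exponential approximation, with the best choice of scale, is
\[
\dk=\inf_{\sigma>0}\ \sup_{y\ge0}\,|P(D>\sigma y)-e^{-y}|.
\]
A lower bound on $\dk$ therefore applies to every scaling, and to every block of spacings containing $D$. For a positive function $\eta$, we say that \emph{$F$ has rate $\eta(m)$ at level $p$} if $\dk=O(\eta(m))$ along every rank sequence of level $p$. The implied constant may depend on the sequence.

\begin{lemma}\label{unif}
If $F$ has rate $\eta(m)$ at level $p$, there are a neighborhood $I$ of $t_p$ and constants $C,m_0$ such that $\dk\le C\eta(m)$ whenever $m\ge m_0$ and $\tk\in I$.
\end{lemma}
\begin{proof}
Otherwise we can choose successively pairs $(k_j,n_j)$ with $m_j=n_j-k_j>n_{j-1}$, $|k_j/n_j-p|<1/j$ and $\delta_{k_j,n_j}>j\eta(m_j)$. These pairs extend to a rank sequence of level $p$, a contradiction.
\end{proof}

For $0<\beta\le1$, we say that \emph{condition $(H_\beta)$ holds} if, on some neighborhood of $t_p$, $R$ is continuously differentiable with $R'=e^{-\ell}$, where
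\begin{equation}\label{holder}
|\ell(t)-\ell(t')|\le C|t-t'|^\beta\qquad\text{for }|t-t'|\le1.
\end{equation}
Then $\ell(t)$ is the logarithm of the hazard rate $f/\bar F$ at the point where the cumulative hazard $-\log\bar F$ equals $t$. For $p<1$, $(H_\beta)$ says exactly that $F$ has a positive pdf, H\"older of order $\beta$, on an open interval containing $x_p$.

\section{An Inequality for a Single Spacing}
In this section $k\ge1$ and $m\ge2$ are fixed, and $F$ is any continuous cdf.

\subsection{An Exact Identity}
Since $D>0$ almost surely, there is a unique $\lambda>0$ with $Ee^{-\lambda D}=1/2$. On the interval $S=\{x:0<F(x)<1\}$ define $W=\binom nkF^k\bar F^m$ and
\begin{align*}
a(x)&=F(x)^{-k}\int_{-\infty}^xe^{-\lambda(x-y)}\,d(F^k)(y),\\
b(x)&=\bar F(x)^{-m}\int_x^\infty e^{-\lambda(y-x)}\,d(-\bar F^m)(y).
\end{align*}
The joint law of $(X_{k:n},X_{k+1:n})$ is $\binom nk\,d(F^k)(y)\,d(-\bar F^m)(y')$ on $y<y'$. Therefore
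\[
a(x)=E(e^{-\lambda D}\mid X_{k+1:n}=x),\qquad b(x)=E(e^{-\lambda D}\mid X_{k:n}=x),
\]
and Fubini's theorem gives
\begin{equation}\label{ab}
\int_S abW\,dx=E(De^{-\lambda D}).
\end{equation}

The laws of $X_{k:n}$ and $X_{k+1:n}$ are $d\mu=kW\,dF/F$ and $d\nu=mW\,dF/\bar F$. The functions $a,b,W$ are continuous, take values in $[0,1]$, and have locally bounded variation on $S$. The product rule yields
\begin{gather*}
dW=d\mu-d\nu,\\
W\,da=-\lambda aW\,dx+(1-a)\,d\mu,\qquad W\,db=\lambda bW\,dx-(1-b)\,d\nu.
\end{gather*}
We integrate $d(a^2W)$ and $d(b^2W)$ over $S$. Since $W$ tends to zero at both ends,
\begin{align*}
2\lambda\int a^2W\,dx&=\int(2a-a^2)\,d\mu-\int a^2\,d\nu,\\
2\lambda\int b^2W\,dx&=\int(2b-b^2)\,d\nu-\int b^2\,d\mu.
\end{align*}
Let $\tilde a=a-1/2$ and $\tilde b=b-1/2$. Our choice of $\lambda$ means that $\int\tilde a\,d\nu=\int\tilde b\,d\mu=0$. Add the last two equations and subtract $4\lambda$ times (\ref{ab}). Using $2a-a^2=3/4+\tilde a-\tilde a^2$, $a^2=1/4+\tilde a+\tilde a^2$, and the same formulas for $b$, we obtain
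\begin{equation}\label{identity}
\begin{split}
2\lambda\int(a-b)^2W\,dx&+\int(\tilde a^2+\tilde b^2)\,d(\mu+\nu)\\
&=1-4E(\lambda De^{-\lambda D})+\int(\tilde a-\tilde b)\,d(\mu-\nu).
\end{split}
\end{equation}
The left side is a sum of squares. On the right, $1-4E(\lambda De^{-\lambda D})$ vanishes when $D$ is exponential, and $\mu$ is close to $\nu$. This leads to the following bound.

\begin{lemma}\label{key}
For every continuous $F$,
\[
E\{b(X_{k:n})-\tfrac12\}^2\le10\,\dk+\frac{2n}{k(m-1)}.
\]
\end{lemma}
\begin{proof}
We have $d\nu/d\mu=mF/(k\bar F)$, and $F(X_{k+1:n})$ is Beta$(k+1,m)$. Thus
\[
\chi:=\int\Big(\frac{d\nu}{d\mu}-1\Big)^2d\mu=\frac{m(k+1)}{k(m-1)}-1=\frac{n}{k(m-1)}.
\]
Let $v=\int(\tilde a^2+\tilde b^2)\,d(\mu+\nu)$. By the Cauchy--Schwarz inequality, the last integral in (\ref{identity}) is at most $\sqrt{2v\chi}\le v/2+\chi$. Hence
\[
v\le2\{1-4E(\lambda De^{-\lambda D})\}+2\chi.
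\]
Take $\delta>\dk$ and a scale $\sigma$ for which the cdfs of $D$ and $\sigma Z$ differ by at most $\delta$. With $w=1/(1+\lambda\sigma)$, we have $Ee^{-\lambda\sigma Z}=w$ and $E(\lambda\sigma Ze^{-\lambda\sigma Z})=w(1-w)$. The functions $e^{-y}$ and $ye^{-y}$ have total variations $1$ and $2/e$ on $[0,\infty)$. So $|w-1/2|\le\min(\delta,1/2)$, and
\[
1-4E(\lambda De^{-\lambda D})\le4(w-\tfrac12)^2+8\delta/e\le5\delta.
\]
Now let $\delta\downarrow\dk$.
\end{proof}

\subsection{Increments of the Quantile Function}
We next recover $R$ from
\[
B(t)=b(R(t))=E\exp[-\lambda\{R(t+Z/m)-R(t)\}].
\]
The function $B(t)e^{-mt-\lambda R(t)}=\int_t^\infty me^{-mu-\lambda R(u)}\,du$ is positive and locally Lipschitz. Its logarithmic derivative is $-m/B(t)$ almost everywhere. Hence, for all $t,h>0$,
\begin{equation}\label{recover}
\lambda\{R(t+h)-R(t)\}=\log\frac{B(t+h)}{B(t)}+m\int_t^{t+h}\Big(\frac1{B(u)}-1\Big)du.
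\end{equation}
Write $\tilde B=B-1/2$ and
\[
\varepsilon_h(t)=|\tilde B(t)|+|\tilde B(t+h)|+m\int_t^{t+h}|\tilde B(u)|\,du.
\]

\begin{lemma}\label{incr}
Let $t>0$ and $0<h\le1/(5m)$.
\begin{itemize}
\item[(a)] If $|\tilde B(t)|\le1/10$, then $B\ge1/4$ on $[t,t+h]$.
\item[(b)] $\min\big(1,\,|\lambda\{R(t+h)-R(t)\}-mh|\big)\le10\,\varepsilon_h(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
The lack of memory of $Z$ and the monotonicity of $R$ give $1-B(t)\ge e^{-mu}\{1-B(t+u)\}$ for $u\ge0$. Since $0.6\,e^{1/5}<3/4$, (a) follows. Part (b) is trivial when $|\tilde B(t)|>1/10$. Otherwise (a) shows that $|\log2B|\le4|\tilde B|$ and $|1/B-2|\le8|\tilde B|$ on $[t,t+h]$, and we apply (\ref{recover}).
\end{proof}

\section{Rates of Convergence and Smoothness of the Parent}
\subsection{A Smooth Parent}\label{smooth}
Assume $(H_\beta)$. Choose $w\in(0,1/2]$ and a smaller neighborhood of $t_p$ so that, whenever $\tk$ lies in it, (\ref{holder}) holds on $[\tk-w,\tk+w]$. All estimates of this subsection are uniform over such pairs $(k,n)$.

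Outside this interval, replace $\ell$ by its value at the nearer endpoint, and change $R$ accordingly. By Lemma \ref{basic}(a), a fixed number of spacings next to $X_{k:n}$ are affected only on an event of probability $O(e^{-cm})$. Rescaling the observations adds a constant to $\ell$, and we arrange that $E\ell(T)=0$. After these two steps, $\ell$ is bounded and H\"older of order $\beta$ on the whole line, with uniform constants. The rv $\xi=\ell(T)$ satisfies
\begin{equation}\label{xi}
E\xi=0,\qquad E|\xi|^j=O(m^{-j\beta/2}),\quad j\ge1.
\end{equation}

Given $T$, define $\Lambda(y)$ for $y\ge0$ by $m\{R(T+\Lambda(y)/m)-R(T)\}=y$. Then
\begin{equation}\label{Lam}
\Lambda'(y)=e^{\ell(T+\Lambda(y)/m)}\in[c,C],\qquad|\Lambda'(y)-e^\xi|\le C(y/m)^\beta.
\end{equation}
Consider the $r$ spacings to the right of $X_{k:n}$, each multiplied by $m$. Replacing the increments $T_{k+j}-T_{k+j-1}=Z_j/(m-j+1)$, $1\le j\le r$, by $Z_j/m$ costs $O(1/m)$ in total variation. With this done, the conditional pdf of the scaled spacings at $(y_1,\ldots,y_r)$ is
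\[
e^{-\Lambda(y)}\prod_{j=1}^r\Lambda'(y_1+\cdots+y_j),\qquad y=y_1+\cdots+y_r.
\]
By (\ref{Lam}), it differs from $\exp(r\xi-e^\xi y)$ by at most $Cm^{-\beta}(1+y)^2e^{-cy}$. As $\xi$ is bounded,
\[
\exp(r\xi-e^\xi y)=e^{-y}\{1+\xi(r-y)\}+O\big(\xi^2(1+y)^2e^{-cy}\big).
\]
We take expectations, use (\ref{xi}), and integrate over $y_1,\ldots,y_r$. The result is
\begin{equation}\label{direct}
d_{TV}\big((m(X_{k+j:n}-X_{k+j-1:n}))_{j=1}^r,\ (Z_1,\ldots,Z_r)\big)=O(m^{-\beta}).
\end{equation}

\subsection{An Arbitrary Parent}
For the converse we attach a slope to $R$ on each interval of length about $m^{-1/2}$. We then compare the slopes on overlapping intervals, as in Campanato's (1963) description of H\"older functions. Recall that the monotone function $R$ has a finite derivative $R'$ almost everywhere.

\begin{lemma}\label{inverse}
Let $F$ be continuous, $0<\beta\le1$, $I$ a neighborhood of $t_p$, and $M$ an infinite set of positive integers. Suppose that $\dk\le Cm^{-\beta}$ whenever $m\in M$ and $\tk\in I$. Suppose also that either $M$ contains all large integers, or $\beta=1$. Then, on a smaller neighborhood, $R'=e^{-\ell}$ almost everywhere for a function $\ell$ satisfying (\ref{holder}). If $\beta>1/2$, then $R$ is also locally Lipschitz there, so that $(H_\beta)$ holds.
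\end{lemma}
\begin{proof}
Let $I'$ be a neighborhood of $t_p$ at positive distance from the complement of $I$. Throughout, $m\in M$ is large and $Q_h(t)=\{R(t+h)-R(t)\}/h$.

\emph{Step 1: local slopes.} For $u\in I'$ take $n=\lceil me^u\rceil$ and $k=n-m$, so that $|\tk-u|\le1/m$. With $\lambda$ and $B$ belonging to this pair, put $\sigma_m(u)=m/\lambda$. This defines a step function on $I'$. By Lemma \ref{basic}(b), the pdf of $T$ is at least $c\sqrt m$ on $|t-u|\le3/\sqrt m$. Lemma \ref{key} thus gives, uniformly in $u$,
\begin{equation}\label{L2}
\sqrt m\int_{|t-u|\le3/\sqrt m}\tilde B(t)^2\,dt\le Cm^{-\beta}.
\end{equation}
For $1/(10m)\le h\le1/(5m)$, Lemma \ref{incr}(b) bounds $\min(1,|Q_h(t)/\sigma_m(u)-1|)$ by $100\,\varepsilon_h(t)$. By (\ref{L2}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{L1}
\sqrt m\int_{|t-u|\le2/\sqrt m}\min\Big(1,\Big|\frac{Q_h(t)}{\sigma_m(u)}-1\Big|\Big)dt\le Cm^{-\beta/2}.
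\end{equation}
From now on $h=1/(10m)$, a value that is allowed in (\ref{L1}) for both $m$ and $2m$.

Suppose $\beta>1/2$. By (\ref{L2}), the part of that interval on which $|\tilde B|>1/10$ has measure $O(m^{-\beta-1/2})=o(1/m)$. Each point of $[u,u+h]$ therefore has a point with $|\tilde B|\le1/10$ at most $1/(5m)$ to its left. Lemma \ref{incr}(a) gives $B\ge1/4$ on $[u,u+h]$, and (\ref{recover}) gives $\lambda hQ_h(u)\le\log4+3/10<2$. Thus
\begin{equation}\label{lip}
Q_h(u)\le20\,\sigma_m(u)\quad\text{for all }u\in I',\qquad\text{if }\beta>1/2.
\end{equation}

\emph{Step 2: comparison of slopes.} Let $m'\in\{m,2m\}\cap M$, and let $u,u'\in I'$ satisfy $|u-u'|\le m^{-1/2}$. The intervals in (\ref{L1}) for $(m,u)$ and $(m',u')$ both contain $\{t:|t-u'|\le m^{-1/2}\}$. At some $t$ in this set both integrands are $O(m^{-\beta/2})$. They involve the same number $Q_h(t)$, and hence
\begin{equation}\label{compare}
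|\log\sigma_m(u)-\log\sigma_{m'}(u')|\le Cm^{-\beta/2}.
\end{equation}
Cover a compact subinterval of $I'$ by $O(\sqrt m)$ intervals of radius $m^{-1/2}$. Then (\ref{L1}) and (\ref{compare}) show that $Q_h/\sigma_m\to1$ in measure on it. Also $Q_h\to R'$ almost everywhere. So every infinite subset of $M$ contains a sequence along which
\begin{equation}\label{ae}
\sigma_m\to R'\quad\text{almost everywhere on }I'.
\end{equation}

\emph{Step 3: $M$ contains all large integers.} Let $m$ run through the powers of 2. By (\ref{compare}), $-\log\sigma_m$ converges uniformly on $I'$ to a finite function $\ell$, with error $O(m^{-\beta/2})$. By (\ref{ae}), $R'=e^{-\ell}$ almost everywhere. If $|u-u'|$ is small and positive, apply (\ref{compare}) with the largest power $m$ of 2 for which $|u-u'|\le m^{-1/2}$. This gives $|\ell(u)-\ell(u')|\le C|u-u'|^\beta$, and subdivision extends the bound to $|u-u'|\le1$.

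The functions $\sigma_m$ are uniformly bounded on each compact subinterval. If $\beta>1/2$, summing (\ref{lip}) gives $R(v)-R(u)\le C(v-u+h)$ for $u<v$ in such an interval. Letting $h\to0$ shows that $R$ is locally Lipschitz.

\emph{Step 4: $\beta=1$.} Repeated use of (\ref{compare}) with $m'=m$ gives
\[
\sigma_m(u)\le\sigma_m(u')\exp\{C(|u-u'|+m^{-1/2})\},\qquad u,u'\in I'.
\]
Along a sequence satisfying (\ref{ae}), the $\sigma_m$ are therefore uniformly bounded on compact subintervals. As in Step 3, $R$ is locally Lipschitz. In the limit, $R'(u)\le R'(u')e^{C|u-u'|}$ for all $u,u'$ outside a null set. Since $R$ is locally Lipschitz and strictly increasing, $R'$ is positive on a set of positive measure. Hence $R'>0$ almost everywhere, and $-\log R'$ has a Lipschitz version.
\end{proof}

The two directions combine as follows.

\begin{theorem}\label{th1}
Let $F$ be continuous, $0<p\le1$ and $0<\beta\le1$.
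\begin{itemize}
\item[(a)] Assume $(H_\beta)$. For every rank sequence of level $p$ and fixed $r,s\ge1$, there are constants $c_n>0$ such that
\[
\big((X_{k+j:n}-X_{k+j-1:n})/c_n,\ -s<j\le r\big)
\]
is within $O(m^{-\beta})$ in total variation of a vector of i.i.d.\ standard exponential rvs. In particular, $F$ has rate $m^{-\beta}$ at level $p$.
\item[(b)] Assume that $F$ has rate $m^{-\beta}$ at level $p$. If $\beta>1/2$, or if $R$ is locally absolutely continuous on a neighborhood of $t_p$, then $(H_\beta)$ holds.
\item[(c)] For every $p$ there is a continuous $F$ that has rate $m^{-1/2}$ at level $p$ and satisfies $(H_\beta)$ for no $\beta$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is (\ref{direct}) with $k-s$ and $r+s$ in place of $k$ and $r$. Part (b) follows from Lemmas \ref{unif} and \ref{inverse}.

For (c), take $R(t)=t+\lceil t-t_0\rceil$, where $t_0=t_p$ if $p<1$ and $t_0=0$ if $p=1$. This function is left-continuous and strictly increasing, so it comes from a continuous $F$. It jumps in every neighborhood of $t_p$. We have $D=Z/m$ unless $[T,T+Z/m]$ contains a jump point. Outside an event of probability $O(e^{-cm})$, this interval lies in $[\tk-1,\tk+2]$, which contains at most four jump points. By Lemma \ref{basic}(c), each is covered with probability at most $C\sqrt m\,E(Z/m)$. Hence $\dk=O(m^{-1/2})$.
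\end{proof}

\subsection{Remarks - Rates and Smoothness}
For $1/2<\beta\le1$, Theorem \ref{th1} shows that a Kolmogorov rate for one spacing already implies the same total variation rate for every fixed block of spacings. Asymptotic independence within the block is then automatic.

The choice of scale matters. Section \ref{smooth} uses $c_n=e^{-E\ell(T)}/m$, with $\ell$ modified away from $\tk$. The customary choice is $1/\{nf(x_{k/n})\}=e^{-\ell(\tk)}/m$. If $p<1$, $k=\lfloor np\rfloor$ and $\ell(t)=\min(1,|t-t_p|^\beta)$, the ratio of these scales differs from 1 by a quantity of exact order $m^{-\beta/2}$. The customary scale then loses half of the exponent.

In form, Theorem \ref{th1} resembles the inverse theorem of Berens and Lorentz (1972) for Bernstein polynomials. That result concerns a linear approximation error, whereas $\dk$ responds quadratically to the fluctuations of $\ell$.

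\section{The Best Possible Rate}
\subsection{The Leading Error Term}
Assume $(H_1)$ and keep the setting of Section \ref{smooth}, including the modified $\ell$. Its derivative $\ell'$ exists almost everywhere and is bounded. We expand $P(mD>y)=Ee^{-\Lambda(y)}$ one step further. Put
\[
d(y)=\ell(T+y/m)-\ell(T),\qquad\zeta=|\xi|^3+m^{-3/2}.
\]
Note that $|d(y)|\le Cy/m$, $|\xi|/m\le\zeta$ and $E\zeta=O(m^{-3/2})$. By (\ref{Lam}), $|\Lambda(y)-y|\le Cy(|\xi|+y/m)$. Therefore
\[
\ell(T+\Lambda(y)/m)=\xi+d(y)+O((1+y)^2\zeta).
\]
The left side is bounded. Exponentiating and integrating, we get
\[
\Lambda(y)-y=y(\xi+\xi^2/2)+\int_0^yd(u)\,du+O((1+y)^3\zeta).
\]
Since $\Lambda(y)\ge cy$, Taylor's formula now gives
\[
e^{-\Lambda(y)}=e^{-y}\Big\{1-y\Big(\xi+\frac{\xi^2}2\Big)-\int_0^yd(u)\,du+\frac{y^2\xi^2}2\Big\}+O\big((1+y)^6e^{-cy}\zeta\big).
\]
By Lemma \ref{basic}(c),
\[
Ed(y)=\int_0^{y/m}E\ell'(T+u)\,du=\frac ymE\ell'(T)+O(y^2m^{-3/2}).
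\]
Define
\[
\rho_{k,n}=\Var\ell(T)-m^{-1}E\ell'(T),
\]
which is $O(1/m)$. We have shown that, uniformly in $y\ge0$,
\begin{equation}\label{expand}
P(mD>y)=e^{-y}\{1-\tfrac12y\Var\ell(T)+\tfrac12y^2\rho_{k,n}\}+O(m^{-3/2}).
\end{equation}

To find $\dk$ we compare (\ref{expand}) with $e^{-(1+\theta)y}$ and minimize over $\theta>-1$. The choice $\theta=0$ gives an error $O(1/m)$. Looking at $y=1$, we see that only $\theta=O(1/m)$ need be considered. For these values, $e^{-(1+\theta)y}=e^{-y}(1-\theta y)+O(m^{-2})$ uniformly in $y$. Thus a change of scale adjusts the linear term in (\ref{expand}) and leaves the quadratic term alone. Let
\[
\kappa=\min_{\tau}\ \sup_{y\ge0}\,|y^2/2-\tau y|\,e^{-y}.
\]
This constant is positive, and numerically $\kappa\approx0.126$. We have proved the following.

\begin{lemma}\label{lead}
Under $(H_1)$, $\dk=\kappa|\rho_{k,n}|+O(m^{-3/2})$, uniformly for $\tk$ in a neighborhood of $t_p$.
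\end{lemma}

\subsection{The Exceptional Parents}
Call $F$ \emph{exceptional at level $p$} if there are constants $c_0$ and $c_1>0$ such that one of the formulas
\begin{equation}\label{except}
F^{-1}(u)=c_0-c_1\log(1-u),\qquad F^{-1}(u)=c_0+c_1\log u
\end{equation}
holds for all $u\in(0,1)$ close to $p$. These are the quantile functions of the exponential and reflected exponential distributions.

\begin{theorem}\label{th2}
Let $F$ be continuous and $0<p\le1$.
\begin{itemize}
\item[(a)] If $F$ is exceptional at level $p$, it has rate $e^{-cm}$ there for some $c>0$.
\item[(b)] If $F$ is not exceptional at level $p$, then for every neighborhood $I$ of $t_p$,
\[
\liminf_{m\to\infty}\ m\,\sup\{\delta_{n-m,n}:\log(n/m)\in I\}>0.
\]
Consequently $F$ has no rate $\eta(m)$ at level $p$ with $\liminf m\eta(m)=0$.
\item[(c)] If $(H_1)$ holds and $\ell'(t)\to\gamma$ as $t\to t_p$, then $m\dk\to\kappa|\gamma(1-p\gamma)|$ along every rank sequence of level $p$.
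\end{itemize}
\end{theorem}
\begin{proof}
(a) If one of the formulas (\ref{except}) holds on all of $(0,1)$, then $D$ is exactly exponential, with mean $c_1/m$ or $c_1/k$. If it holds only near $p$, Lemma \ref{basic}(a) shows that $D$ is altered with probability $O(e^{-cm})$.

(c) By Lemma \ref{basic}, $E\ell'(T)\to\gamma$ and $\sqrt m\{\ell(T)-\ell(\tk)-\gamma(T-\tk)\}\to0$ in $L^2$. Hence $m\rho_{k,n}\to p\gamma^2-\gamma$, and Lemma \ref{lead} applies.

(b) The last assertion follows from the first by Lemma \ref{unif}. Suppose that the displayed quantity tends to zero along an infinite set $M$. We show that $F$ is exceptional. Lemma \ref{inverse} with $\beta=1$ gives $(H_1)$. By Lemma \ref{lead}, there is a neighborhood $I'$ of $t_p$ such that
\begin{equation}\label{rhozero}
m\rho_{k,n}\to0\quad\text{as }m\to\infty\text{ in }M,\text{ uniformly for }\tk\in I'.
\end{equation}

Write $p(u)=1-e^{-u}$. Let $u\in I'$ be a Lebesgue point of $\ell'$, and take $n=\lceil me^u\rceil$. Lemma \ref{basic}(b) gives $E\ell'(T)\to\ell'(u)$. Since $\ell$ is Lipschitz and differentiable at $u$, we also have $m\Var\ell(T)\to p(u)\ell'(u)^2$. So (\ref{rhozero}) forces $\ell'(u)\{p(u)\ell'(u)-1\}=0$. In other words, for some Borel set $\mathcal E$,
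\[
\ell'(u)=\ind_{\mathcal E}(u)/p(u)\quad\text{almost everywhere on }I'.
\]

It remains to exclude switching between the two values. Fix a compact interval $J\subset I'$. For $\tk\in J$ put
\[
\theta_{m,n}=P(T\in\mathcal E),\qquad G(z)=\int_0^z\ind_{\mathcal E}\big(\tk+v\sqrt{p_n/m}\,\big)\,dv.
\]
As $p(\tk)=p_n$, we have
\[
\ell(T)-\ell(\tk)=\frac{G(N)}{\sqrt{p_nm}}+O(N^2/m),\qquad E\ell'(T)=\frac{\theta_{m,n}}{p_n}+o(1).
\]
Since $|G(z)|\le|z|$ and $G'\in\{0,1\}$ almost everywhere, Lemma \ref{basic}(a),(b) allow us to replace $N$ by $N_0$. Uniformly for $\tk\in J$,
\begin{equation}\label{gauss}
p_nm\rho_{k,n}=\Var G(N_0)-\theta+o(1),\qquad\theta:=EG'(N_0)=\theta_{m,n}+o(1).
\end{equation}
Following Chernoff (1981), expand $G$ in orthonormal Hermite polynomials, with coefficients $g_j$. Then $g_1=EG'(N_0)=\theta$ and $\sum jg_j^2=EG'(N_0)^2=\theta$. Therefore
\[
\Var G(N_0)=\sum_{j\ge1}g_j^2\le\tfrac12\Big(g_1^2+\sum_{j\ge1}jg_j^2\Big)=\theta-\tfrac12\theta(1-\theta).
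\]
With (\ref{rhozero}) and (\ref{gauss}), this shows that $\theta_{m,n}(1-\theta_{m,n})\to0$ uniformly for $\tk\in J$.

For fixed $m$, passing from $n$ to $n+1$ adds an independent term $Z_{n+1}/(n+1)$ to the sum in (\ref{renyi}). By Lemma \ref{basic}(c), $|\theta_{m,n+1}-\theta_{m,n}|=O(m^{-1/2})$. So for large $m\in M$, the numbers $\theta_{m,n}$ with $\tk\in J$ are either all near 0 or all near 1. Along a subsequence they converge uniformly to one of these two values. But $\theta_{m,\lceil me^u\rceil}\to\ind_{\mathcal E}(u)$ at each Lebesgue point $u$ of $\ind_{\mathcal E}$. Thus $\ind_{\mathcal E}$ is almost everywhere constant on $J$, and hence on $I'$.

If $\ell'=0$, then $R(t)=c_0+c_1t$ on $I'$. If $\ell'(t)=1/p(t)$, then $R'(t)=c_1/(e^t-1)$ and $R(t)=c_0+c_1\log(1-e^{-t})$ on $I'$. These are the two formulas in (\ref{except}).
\end{proof}

\subsection{Remarks - The Best Rate}
For a fixed number of central spacings, Theorem \ref{th2} shows that the order $1/n$ in the bound of Reiss (1989) is the limit for all nonexceptional parents. It also reveals a gap: a parent with any rate $o(1/m)$ has an exponential rate. In Rootz\'en's (1984) theorem for maxima, the parent is forced into a parametric family only by a rate faster than exponential.

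Part (b) concerns the least favorable ranks in a fixed neighborhood of the level. By (c), each individual rank sequence has $\dk=o(1/m)$ when $\gamma$ is $0$ or $1/p$. For a nonexceptional parent, no single bound of order $o(1/m)$ serves all of them.

\section{Dependence Between an Order Statistic and Its Adjacent Spacings}
Let $D^+=D$ and $D^-=X_{k:n}-X_{k-1:n}$. Let $V^\pm$ be the total variation distance between the law of $(X_{k:n},D^\pm)$ and the product of its marginals, and let
\[
A^\pm=\sup_{x,y}\big|P(X_{k:n}>x,\,D^\pm>y)-P(X_{k:n}>x)P(D^\pm>y)\big|.
\]
Considering the union of two opposite quadrants, we see that $V^\pm\ge2A^\pm$. An exponential parent has $V^+=0$, and a reflected exponential parent has $V^-=0$. We show that the two cannot be small together. Fix a rank sequence of level $p$, and put
\[
\omega=\sqrt{n/(km)}\sim(pm)^{-1/2}.
\]

\subsection{The Uniform Parent}
Here $U=X_{k:n}$ is Beta$(k,m+1)$. We have $D^+=(1-U)Y^+$ and $D^-=UY^-$, where $Y^+$ and $Y^-$ are Beta$(1,m)$ and Beta$(1,k-1)$ rvs independent of $U$.

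Let $g_w$ be the pdf of $wmY^+$. As a map into $L^1$, $w\mapsto g_w$ has a second derivative that is bounded on $[1/2,2]$, uniformly in $m\ge4$. Its first derivative $\dot g$ at $w=1$ has norm tending to $E|Z-1|=2/e$. Hence $\|g_w-g_1-(w-1)\dot g\|_1\le C(w-1)^2$ for all $w>0$, the bound being trivial outside $[1/2,2]$. Taking $w=(1-U)/E(1-U)$, we obtain
\[
V^+=\tfrac12E\|g_w-Eg_w\|_1=(e^{-1}+o(1))\frac{E|U-EU|}{E(1-U)}+O(1/m).
\]
The same formula holds for $V^-$, with $EU$ in the denominator. The normal approximation to the beta law gives $E|U-EU|\sim\sqrt{2/\pi}\,\sqrt{km/n^3}$. Therefore
\begin{equation}\label{uniform}
V^-+V^+\sim e^{-1}\sqrt{2/\pi}\ \omega.
\end{equation}

\subsection{An Arbitrary Parent}
The ratio of the joint pdf of $(T_{k-1},T_k)$ to that of $(T_k,T_{k+1})$, evaluated at $(T,T+Z/m)$, is
\[
L=\frac{(k-1)e^{-T-Z/m}}{m(1-e^{-T})}.
\]
Taylor expansion at $\tk$ shows that $(L-1)/\omega+N\to0$ in probability. Further, $EL=1$, and $e^{-T_k}/(1-e^{-T_{k-1}})$ is distributed as a ratio of independent gamma rvs with shapes $m+1$ and $k-1$. Thus
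\[
E(L-1)^2=\frac{(k-1)(m+1)}{m(k-2)}-1\sim\omega^2,
\]
and the convergence holds in $L^1$ as well.

Let $\psi$ be an odd increasing function with limits $\pm1$ and bounded first and second derivatives. Put $\psi_n=\psi-E\psi(N)$, and note that $E\psi(N)\to0$. Replacing $T$ by $T+Z/m$ turns $N$ into $N+\omega Z$. The change of measure therefore gives
\begin{equation}\label{cov}
\begin{split}
\Cov(\psi(N),\ind_{\{D^->y\}})&-\Cov(\psi(N),\ind_{\{D^+>y\}})\\
&=E\big[\ind_{\{D^+>y\}}\{\psi_n(N+\omega Z)L-\psi_n(N)\}\big]\\
&=\omega E\big[\ind_{\{D^+>y\}}\{Z\psi'(N)-N\psi(N)\}\big]+o(\omega).
\end{split}
\end{equation}
The parent enters only through the indicator, so the error is uniform in $F$ and $y$. This relation yields our last result.

\begin{theorem}\label{th3}
Let $k$ be a rank sequence of level $p\in(0,1]$, and let $F$ be any continuous cdf, which may depend on $n$.
\begin{itemize}
\item[(a)] $\liminf\sqrt{pm}\,(V^-+V^+)\ge e^{-1}\sqrt{2/\pi}$.
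\item[(b)] If $\dk\to0$, then $\liminf\sqrt{pm}\,(A^-+A^+)\ge e^{-1}/\sqrt{2\pi}$.
\end{itemize}
For the uniform parent, both sequences converge to the stated bounds.
\end{theorem}
\begin{proof}
Suppose first that there are thresholds $y_n$ with
\begin{equation}\label{thresh}
E|\ind_{\{D^+>y_n\}}-\ind_{\{Z>1\}}|\to0.
\end{equation}
Since $E\psi'(N_0)=EN_0\psi(N_0)$, the last expectation in (\ref{cov}) then tends to
\[
2e^{-1}E\psi'(N_0)-e^{-1}EN_0\psi(N_0)=e^{-1}EN_0\psi(N_0).
\]
On the other hand, $\psi(N)=-1+\int\psi'(z)\ind_{\{N>z\}}\,dz$, and $X_{k:n}$ is a strictly increasing function of $N$. So the two covariances in (\ref{cov}) are at most $2A^-$ and $2A^+$ in absolute value. Letting $\psi$ approach the sign function, we conclude that
\[
\liminf2(A^-+A^+)/\omega\ge e^{-1}E|N_0|=e^{-1}\sqrt{2/\pi}.
\]
This argument is equally valid along subsequences. As $V^\pm\ge2A^\pm$, it remains to verify (\ref{thresh}).

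(a) It suffices to consider a subsequence on which $(V^-+V^+)/\omega$ is bounded, so that $V^+\to0$. The law of $D^+$ is continuous, and we choose $y_n$ with $P(D^+>y_n)=e^{-1}$. Given $T$, the spacing $D^+$ is increasing in $Z$, so one of the two events in (\ref{thresh}) contains the other. The left side of (\ref{thresh}) thus equals $E|P(D^+>y_n\mid T)-e^{-1}|$, which is at most $V^+$.

(b) By Lemma \ref{key}, $E|\tilde B(T)|\to0$. By Lemma \ref{basic}(c), $E|\tilde B(T+v/m)|\to0$ uniformly for bounded $v\ge0$. Fix $z>0$, divide $[T,T+z/m]$ into $\lceil5z\rceil$ equal parts, and apply Lemma \ref{incr}(b) to each part. We find that $\lambda\{R(T+z/m)-R(T)\}\to z$ in probability. As $Z$ is independent of $T$, $\lambda D^+-Z\to0$ in probability. So (\ref{thresh}) holds with $y_n=1/\lambda$.

For the uniform parent $\dk\to0$. The final assertion follows from (b), (\ref{uniform}) and $V^\pm\ge2A^\pm$.
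\end{proof}

\subsection{Remarks - Asymptotic Independence}
Suppose that the joint cdf of $(X_{k:n},D^-,D^+)$ is uniformly within $\epsilon_n$ of the product of an arbitrary cdf and two exponential cdfs, all of which may depend on $n$. Then $\dk\le\epsilon_n$ and $A^\pm\le3\epsilon_n$, and Theorem \ref{th3}(b) gives
\[
\liminf\sqrt{pm}\,\epsilon_n\ge\frac1{6e\sqrt{2\pi}}.
\]
Thus the joint approximations in Theorems 2(a) and 3 of Nagaraja et al.\ (2015) never have error $o(m^{-1/2})$. This remains so if their normal marginal is replaced by the exact law of $X_{k:n}$.

\section{Discussion}
\subsection{Examples}
For a smooth parent, $\ell'(t)$ is the value of $1+\bar Ff'/f^2$ at $R(t)$. For the Pareto parent $\bar F(x)=x^{-\alpha}$, Theorem \ref{th2}(c) gives $m\dk\to\kappa(\alpha+p)/\alpha^2$. For $\bar F(x)=(1-x)^\alpha$, it gives $m\dk\to\kappa|\alpha-p|/\alpha^2$. When $p=1$, the constant in that theorem vanishes only for $\gamma=0$ and $\gamma=1$. These values correspond to the Gumbel domain and the Weibull domain with $\alpha=1$, the two cases in which Nagaraja et al.\ (2015) obtain independent extreme spacings.

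The Laplace distribution satisfies one formula of (\ref{except}) on each side of its median. It has an exponential rate at every level $p\ne1/2$. At $p=1/2$ it satisfies $(H_1)$ but is not exceptional, so its best rate there is exactly $1/m$.

At the other end, let $\ell$ be bounded and continuous, tend to zero at infinity, and be H\"older of no order on any interval. The parent with $R(t)=\int_0^te^{-\ell(u)}\,du$ has a positive continuous pdf on $(0,\infty)$, and its hazard rate tends to 1. It meets the assumptions of Nagaraja et al.\ (2015) at every level $p\in(0,1]$. By Theorem \ref{th1}(b), it has no polynomial rate at any of them.

\subsection{Concluding Remarks}
Lower intermediate order statistics are covered by changing the sign of the observations, with $k$ then playing the role of $m$. For $\beta\le1/2$, Lemma \ref{inverse} shows that the rate $m^{-\beta}$ still forces the H\"older property on the derivative of the absolutely continuous part of $R$. Theorem \ref{th1}(c) shows that a singular part may be present. We have not determined exactly which singular parts are compatible with a given rate in this range.

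\end{document}
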